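\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nL}[1]{\|#1\|_{L^2}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\us}{\underline{\sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Exact calibration of independence tests for functional linear models with bounded response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests of $H_0:\Theta=0$ in the functional linear model $Y=\ip{\Theta}{X}+b+\varepsilon$ are usually calibrated by an asymptotic or a bootstrap approximation. We show that no approximation is needed when $Y$ takes values in a known bounded interval. An explicit randomized recursion turns the sample into a vector of $\R^k$ that is exactly standard Gaussian under $H_0$, whatever the sample size, the covariates, the intercept and the conditional laws of the errors, provided that $E(\varepsilon|X)=0$. Under $H_0$, and if the conditional variances are bounded away from zero, this vector reproduces every linear or quadratic function of the standardized cross-covariance on the first $k$ sample principal components. The relative mean squared error is $O(h_n\log^4n)$, where $h_n$ is the largest leverage, and in the worst case over designs this order is optimal up to the logarithm. We obtain exactly uniform $p$-values. When the variance condition holds and $h_n\log^4n\to0$, they agree asymptotically with those of the Gaussian wild bootstrap, under the null hypothesis and under contiguous alternatives. No moment condition can replace the bound on $Y$. The main tool is an exact and distribution-free form of the central limit theorem.
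\end{abstract}

\section{Introduction}

Regression of a real response on a curve is one of the basic tools of \emph{Functional Data Analysis} (see Ramsay and Silverman (2005)), and the first question it raises is whether the curve has any effect. Let $(\mathcal H,\ip{\cdot}{\cdot})$ be a separable Hilbert space, and let $\{(X_i,Y_i)\}_{i=1}^n$ be independent pairs in $\mathcal H\times\R$ following the model
\begin{equation}\label{model}
Y=\ip{\Theta}{X}+b+\varepsilon,\qquad E(\varepsilon|X)=0,
\end{equation}
with $\Theta\in\mathcal H$ and $b\in\R$ unknown. The variance and the shape of the error may depend on $X$.

Gonz\'alez-Manteiga, Gonz\'alez-Rodr\'iguez, Mart\'inez-Calvo, and Garc\'ia-Portugu\'es (2012) tested $H_0:\Theta=0$ through the norm of
\[
T_n=\frac1n\sum_{i=1}^n(X_i-\overline X)(Y_i-\overline Y),
\]
and proved the consistency of the naive and wild bootstraps for it. They also bootstrapped, without proof, two statistics built on $k$ principal components, one of them due to Cardot, Ferraty, Mas, and Sarda (2003). Their purpose was to bring the size of these tests closer to the nominal level. The aim of the present work is to decide whether the calibration error can be removed altogether while keeping the asymptotic power.

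The answer is affirmative when the range of $Y$ is bounded and known. Let $S$ be the standardized vector of the first $k$ principal coordinates of $T_n$. From the data and an independent randomization we construct a vector $G$ whose null law is exactly $\mathcal N(0,I_k)$ (Theorem~\ref{exact}). If the conditional variances are bounded away from zero, then under $H_0$
\begin{equation}\label{intro}
E\{f(G)-f(S)\}^2\le C\,h_n\log^4n\;\Var f(G)
\end{equation}
for every polynomial $f$ of degree at most two, where $h_n$ is the largest leverage (Theorem~\ref{close}). For Gaussian curves $h_n=O_P((k+\log n)/n)$, so $k$ may be almost as large as $n$, and no condition on the eigenvalues is involved. As a consequence, the three statistics above have exactly calibrated counterparts (Section~3). Exactness is also preserved when the number of components is selected by looking at $G$. With a binary covariate, the construction gives an exactly similar test for the Behrens--Fisher problem with bounded observations of arbitrary law.

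The exact calibrations in common use need more structure. Permutation tests are exact when $X$ and $Y$ are independent, and otherwise only asymptotically valid after studentization (DiCiccio and Romano (2017)). Sign changes need symmetric errors. In the functional context, the tests of Hilgert, Mas, and Verzelen (2013) have exact size for independent Gaussian errors, while for other errors they are justified approximately, with $k\le n^{1/4}/\log^4n$. The bootstrap max test of Lin and Lin (2021) is also approximate.

Some restriction on the tails is unavoidable (Bahadur and Savage (1956)). For bounded data, Romano and Wolf (2000) gave conservative and asymptotically efficient intervals for a real mean, and Gossner and Schlag (2013) gave regression tests of guaranteed level, one of which rounds the responses to Bernoulli variables. The closest statistical work is that of Martinez-Taboada and Ramdas (2026), who combine finite-sample validity and Gaussian efficiency for a bounded real mean by betting. These results bound the rejection probability of a test. Here the whole law of a vector is prescribed, in a dimension that may be close to $n$ and in the presence of an unknown intercept.

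On the probabilistic side, Zhai (2018) and Eldan, Mikulincer, and Zhai (2020) coupled sums of bounded vectors with Gaussian vectors at nearly optimal rates. Their couplings depend on the law of the summands, so they cannot be computed from data. Ours does not depend on it (Theorem~\ref{clt}). It draws on three earlier ideas: the linear tilts of stochastic localization (Eldan (2016)), which also appear in betting; the quantile transform used in posterior matching (Shayevitz and Feder (2011)); and walks that keep a Gaussian law invariant (Liu, Sah, and Sawhney (2022)). In the last work the algorithm chooses the law of the steps, whereas here the steps come from observations of unknown law.

Section~2 contains the construction and its theory. Section~3 compares the exact calibration with the bootstrap one. Section~4 shows to what extent the conditions are necessary, and some final comments are given in Section~5.

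\section{Exact theory and Gaussian coupling}

We first build a transformation that adds a small random vector to a Gaussian one without changing its law. Iterating it yields an exact central limit theorem, which is then adapted to model \eqref{model}.

\subsection{Some background}

Throughout, $n\ge3$, $\ell=\log n$, and $\gamma$ is the law $\mathcal N(0,I_k)$. The standard normal distribution function and density are $\Phi$ and $\varphi$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $C$ and $c$ are absolute, except in Sections 2.4 and 3, where they may depend on the lower bound for the variances. For a compact, convex and symmetric set $K\subset\R^k$, put
\[
N_K(w)=\max_{z\in K}\ip wz,\qquad \rad(K)=\max_{z\in K}\|z\|,\qquad \wid(K)=\int N_K\,d\gamma .
\]

An \emph{elementary polynomial} of degree $d=1$ is $f(w)=\ip vw$ with $\|v\|=1$; in this case we set $M=0$ and $Q=0$. An elementary polynomial of degree $d=2$ is $f(w)=Q(w)-\tr M$, where $Q(w)=\ip w{Mw}$, $M$ is symmetric and $\|M\|_F=1$. Every polynomial of degree at most two can be written as $a_0+a_1f_1+a_2f_2$, with $f_d$ elementary of degree $d$, and its variance under $\gamma$ is $a_1^2+2a_2^2$. Hence bounds such as \eqref{intro} need only be proved for elementary polynomials.

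The following standard facts will be used.
\begin{itemize}
\item[(B1)] If $\cD$ is convex with $\gamma(\cD)>0$ and $g$ is smooth on $\cD$, with $\gamma$-average $g_\cD$ there, then $\int_\cD(g-g_\cD)^2d\gamma\le\int_\cD\|\nabla g\|^2d\gamma$ (Brascamp and Lieb (1976)).
\item[(B2)] By Gaussian concentration, $\gamma\{N_K>\wid(K)+u\rad(K)\}\le e^{-u^2/2}$ for $u>0$.
\item[(B3)] Let $H_1,\dots,H_t$ be centered symmetric $k\times k$ random matrices with $\|H_l\|\le L$ and $\|\sum_l EH_l^2\|\le V$. If they are independent (Tropp (2012)), or drawn without replacement from a finite collection (Gross and Nesme (2010)), then $\|\sum_l H_l\|\le C(\sqrt{Vu}+Lu)$ with probability at least $1-2ke^{-u}$.
\item[(B4)] A nonconstant polynomial $f$ of degree at most two satisfies $\|f\|_{L^4(\gamma)}\le3\|f\|_{L^2(\gamma)}$, and $\gamma\{|f-t|\le\delta(\Var_\gamma f)^{1/2}\}\le C\sqrt\delta$ for all $t\in\R$ and $\delta>0$ (for the latter see Carbery and Wright (2001)).
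\end{itemize}

\subsection{A transformation that preserves the Gaussian law}

Given $K$ as above, define the cutoff $\chi=\min\{1,(2-2N_K)_+\}$ if $\rad(K)\le1/4$, and $\chi=0$ otherwise. Let $\xi=ae\in K$, with $a>0$ and $\|e\|=1$, and decompose $w=w^\perp+te$ with $w^\perp$ orthogonal to $e$. We set $\Psi(w;\xi,K)=w^\perp+t'e$, where $t'$ solves
\begin{equation}\label{map}
\Phi(t')-a\,\varphi(t')\,\chi(w^\perp+t'e)=\Phi(t).
\end{equation}
We also set $\Psi(w;0,K)=w$. The next lemma shows that $\Psi$ is close to the translation by $\xi$, and that its effect on $\gamma$ is exactly linear in $\xi$.

\begin{lem}\label{one}
Equation \eqref{map} has a unique solution, and the following holds.
\begin{enumerate}
\item If $W\sim\gamma$, then $\Psi(W;\xi,K)$ has a density bounded by $2$ with respect to $\gamma$. For every smooth $g$ such that $g$ and $\nabla g$ have polynomial growth,
\begin{equation}\label{linear}
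Eg(\Psi(W;\xi,K))=Eg(W)+\ip{\xi}{E\{\chi(W)\nabla g(W)\}}.
\end{equation}
\item There are $c_0\in(0,1/4]$ and a smooth function $\Lambda(u,\alpha)$ on $[-c_0,c_0]\times[0,c_0^2]$, both universal, with $\Lambda(0,0)=1$ and $\partial_u\Lambda(0,0)=-1/2$, such that
\[
\Psi(w;\xi,K)=w+\Lambda(\ip w\xi,\|\xi\|^2)\,\xi\qquad\text{whenever }\rad(K)\le c_0\text{ and }N_K(w)\le c_0 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $\rad(K)\le1/4$ and $\xi\ne0$. Fix $w^\perp$ and call $F(t')$ the left side of \eqref{map}. This function is locally Lipschitz, with limits $0$ and $1$. At $z=w^\perp+se$ we have, for almost every $s$,
\[
F'(s)=\varphi(s)\{1+\ip\xi z\chi(z)-\partial_\xi\chi(z)\}.
\]
Now $|\ip\xi z|\chi\le N_K\chi\le1/2$ and $|\partial_\xi\chi|\le2N_K(\xi)\le1/8$. So $F$ is a strictly increasing distribution function and $t'=F^{-1}(\Phi(t))$. If $w$ is drawn from $\gamma$, then $F$ is the conditional distribution function of $t'$ given $w^\perp$. The image of $\gamma$ therefore has the density $1+\ip{\xi}{z\chi-\nabla\chi}$ with respect to $\gamma$, and Gaussian integration by parts gives \eqref{linear}.

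For item 2, put $t'=t+\lambda a$, $u=at$ and $\alpha=a^2$. With $\chi$ replaced by $1$, and after division by $a\varphi(t')$, equation \eqref{map} reads
\[
\int_0^\lambda\exp(yu+y\lambda\alpha-y^2\alpha/2)\,dy=1 .
\]
The implicit function theorem at $(\lambda,u,\alpha)=(1,0,0)$ provides a smooth solution $\Lambda$ with the stated values. Take $c_0$ so small that $0\le\Lambda\le2$ on its domain. Then $N_K(w+\Lambda\xi)\le c_0+2c_0^2\le1/2$. Thus $\chi=1$ at that point, which is consequently the solution of \eqref{map}.
\end{proof}

\begin{cor}\label{rev}
Let $\cB_0\supset\cB_1\supset\cdots$ be $\sigma$-fields. Suppose that $K_j$ is $\cB_j$-measurable, that $\xi_j\in K_j$ is $\cB_{j-1}$-measurable and integrable, and that $E(\xi_j|\cB_j)=0$. Let $W_0\sim\gamma$ be independent of $\cB_0$, and put $W_j=\Psi(W_{j-1};\xi_j,K_j)$. Then each $W_j$ has law $\gamma$ and is independent of $\cB_j$.
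\end{cor}

\begin{proof}
Suppose that the claim holds for $j-1$, and let $g$ be smooth with compact support. By \eqref{linear}, $E\{g(W_j)|\cB_{j-1}\}=\int g\,d\gamma+\ip{\xi_j}{\int\chi_j\nabla g\,d\gamma}$, where $\chi_j$ is the cutoff of $K_j$. Conditioning on $\cB_j$ removes the last term.
\end{proof}

\subsection{An exact central limit theorem}

For vectors $Z_j$ in a fixed set $K$, consider the recursion
\begin{equation}\label{rec}
W_j=\Psi\big(W_{j-1};\,Z_j/\sqrt j,\,K/\sqrt j\big).
\end{equation}
By Lemma~\ref{one}, a step is approximately $Z_j/\sqrt j-Z_jZ_j^\top W_{j-1}/(2j)$. When $Z_jZ_j^\top$ averages to the identity, this is the way in which a normalized sum is updated. A direct bound on the remainders would be too crude in high dimension. Instead, \eqref{linear} shows that their mean is negligible, and (B1) then reduces the problem to a bound on their gradient.

Fix $\beta\ge\max\{1,\rad(K)\}$ and an integer $j_0\ge C_0\{\wid(K)^2+\beta^2\ell\}$. By (B2), the absolute constant $C_0$ can be chosen so that
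\begin{equation}\label{small}
\beta\le c_0\sqrt j\qquad\text{and}\qquad\gamma\{N_K>c_0\sqrt j\}\le n^{-6}\qquad\text{for all }j\ge j_0 .
\end{equation}

\begin{lem}\label{step}
Let $j_0\le j\le n$. Let $W\sim\gamma$ and $Z\in K$ be independent, with $\|EZZ^\top-I\|\le\eta$, and put $W'=\Psi(W;Z/\sqrt j,K/\sqrt j)$. For an elementary polynomial $f$ of degree $d$, the remainder
\[
R=\sqrt j\,\{f(W')-f(W)\}-\ip{\nabla f(W)}Z+\frac d{2\sqrt j}f(W)
\]
satisfies
\[
\nL R\le C\beta\sqrt{(1+\eta)/j},\qquad\nL{E(R|W)}\le C\big(\eta/\sqrt j+\beta/j\big).
\]
\end{lem}

\begin{proof}
Let $\cD=\{N_K\le c_0\sqrt j\}$. The density bound in Lemma~\ref{one} and (B4) give $\|R\|_{L^4}\le C\sqrt j$, so $\nL{R\,1_{\{W\notin\cD\}}}\le C/j$ by \eqref{small}. By \eqref{linear}, $ER=E\{(\chi(W)-1)\ip{\nabla f(W)}{EZ}\}$. Since $\chi=1$ on $\cD$, it follows that $|ER|\le C/j$.

On $\{W\in\cD\}$, with $\Lambda$ and $\Lambda_u=\partial_u\Lambda$ evaluated at $(\ip WZ/\sqrt j,\|Z\|^2/j)$,
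\begin{equation}\label{R}
R=(\Lambda-1)\ip{\nabla f}Z+\frac{\Lambda^2Q(Z)}{\sqrt j}+\frac d{2\sqrt j}f,\qquad
|\Lambda-1|+|\Lambda_u+\tfrac12|\le C\,\frac{|\ip WZ|+\beta}{\sqrt j}.
\end{equation}
Put $\nu(Z)=|\ip vZ|$ if $d=1$ and $\nu(Z)=\|MZ\|$ if $d=2$. Then $E\nu(Z)^2\le1+\eta$ and $|Q(Z)|\le\beta\nu(Z)$. Given $Z$, the $L^4$ norms of $\ip WZ$ and $\ip{\nabla f}Z$ are at most $C\beta$ and $C\nu(Z)$. This proves the first bound. The same computation shows that
\[
g=(\Lambda_u+\tfrac12)\ip{\nabla f}Z+2\Lambda\Lambda_uQ(Z)/\sqrt j
\]
satisfies $\nL{g\,1_{\{W\in\cD\}}}\le C\beta\sqrt{(1+\eta)/j}$.

By (B1) and the first paragraph, it remains to bound the gradient of $E(R|W=w)$ in $L^2(\cD,\gamma)$. Differentiation of \eqref{R} gives
\[
\nabla_wR=\frac{(I-ZZ^\top)\nabla f}{2\sqrt j}+\frac{gZ}{\sqrt j}+2M\rho,\qquad\rho=(\Lambda-1)Z+\frac w{2\sqrt j}.
\]
Take the expectation $E_Z$ over $Z$. The first term has norm at most $C\eta/\sqrt j$. As $\|E_Z(gZ)\|^2\le(1+\eta)E_Zg^2$, the second has norm at most $C(1+\eta)\beta/j\le C(\beta/j+\eta/\sqrt j)$. If $d=1$ the third term vanishes, so this case is proved. If $d=2$, observe that for a unit vector $v$ the quantity $\ip v\rho$ is the remainder \eqref{R} of the linear polynomial $\ip v\cdot$. Apply the case $d=1$ to the eigenvectors of $M$ and use $\|M\|_F=1$. This bounds $ME_Z\rho$ as required.
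\end{proof}

The next lemma adds up these errors. It is stated with the generality that the regression problem will require.

\begin{lem}\label{sum}
Let $j_0\le j_1<j_2\le n$. Let $(\cG_j)$ be a filtration, with conditional expectations $E_j$, and let $W_{j_1}$ be $\cG_{j_1}$-measurable. For $j_1<j\le j_2$, let $Z_j\in K$ and $\zeta_j$ be $\cG_j$-measurable, with $\|\zeta_j\|\le\beta$ and $E_{j-1}\zeta_j=0$, and define $W_j$ by \eqref{rec}. Assume that:
\begin{enumerate}
\item $W_{j-1}$ has law $\gamma$ and is independent of the conditional law of $(Z_j,\zeta_j)$ given $\cG_{j-1}$;
\item for some numbers $\eta_j,\theta_j,\mu_j\ge0$, with probability at least $1-n^{-20}$,
\begin{gather*}
\|E_{j-1}Z_jZ_j^\top-I\|\le\eta_j,\qquad\|E_{j-1}\zeta_j\zeta_j^\top-I\|\le\eta_j,\\
\|E_{j-1}(Z_j-\zeta_j)(Z_j-\zeta_j)^\top\|\le\theta_j^2,\qquad\|E_{j-1}Z_j\|\le\mu_j;
\end{gather*}
\item $D=\beta+(\sum\theta_j^2)^{1/2}+\sum(\beta/j+\eta_j/\sqrt j+\mu_j)$ is at most $\sqrt n$, where sums run over $j_1<j\le j_2$.
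\end{enumerate}
Put $V_j=\sqrt jW_j$ and $\widetilde V_j=V_{j_1}+\sum_{j_1<l\le j}\zeta_l$. Then, for $\|v\|=1$, $\|M\|_F=1$ and $j_1\le j\le j_2$,
\[
\nL{\ip v{V_j-\widetilde V_j}}\le CD,\qquad
\Big\|Q(V_{j_2})-Q(\widetilde V_{j_2})+\sum\{Q(\zeta_j)-\tr M\}\Big\|_{L^2}\le CD\sqrt n .
\]
\end{lem}

\begin{proof}
For an elementary $f$, let $R_j$ be the remainder of Lemma~\ref{step} at step $j$, and set $e_j=R_j+\ip{\nabla f(W_{j-1})}{Z_j-\zeta_j}$. Every summand in this proof has $L^4$ norm at most $Cn^2$. The exceptional events in assumption 2 thus add at most $Cn^{-3}$ to its $L^2$ norm, which is absorbed in the bounds below.

Given the conditional law of $(Z_j,\zeta_j)$, this pair is independent of $W_{j-1}$, and $W_{j-1}\sim\gamma$. Lemma~\ref{step} yields
\[
\nL{e_j}^2\le C\{\beta^2(1+\eta_j)/j+\theta_j^2\},\qquad\nL{E_{j-1}e_j}\le C(\eta_j/\sqrt j+\beta/j+\mu_j).
\]
Since $\beta\le\sqrt j$, we have $\sum\beta^2(1+\eta_j)/j\le\beta D\le D^2$. Splitting $e_j$ into its conditional mean and a martingale difference, we get $\nL{\sum a_je_j}\le CD\max|a_j|$ for any numbers $a_j$.

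For $d=1$, the increments of $\ip v{V_j-\widetilde V_j}$ are $e_j+O(j^{-3/2})\ip v{W_{j-1}}$, which gives the first bound. For $d=2$,
\begin{align*}
Q(V_j)-Q(V_{j-1})&=2\sqrt j\ip{MW_{j-1}}{\zeta_j}+\sqrt j\,e_j+\tr M,\\
Q(\widetilde V_j)-Q(\widetilde V_{j-1})&=2\ip{M\widetilde V_{j-1}}{\zeta_j}+Q(\zeta_j).
\end{align*}
The variable in the second bound is therefore
\[
\sum\sqrt j\,e_j+2\sum\ip{M(\sqrt jW_{j-1}-\widetilde V_{j-1})}{\zeta_j}.
\]
The first sum has norm at most $CD\sqrt n$. The second is a martingale. The first bound, applied to the eigenvectors of $M$, gives $E\|M(\sqrt jW_{j-1}-\widetilde V_{j-1})\|^2\le CD^2$. So the variance of this martingale is at most $CD^2\sum(1+\eta_j)\le CD^2(n+D\sqrt n)\le CD^2n$.
\end{proof}

\begin{thm}\label{clt}
Let $Z_1,\dots,Z_n$ be independent and centered, with values in a compact, convex and symmetric set $K$. Define $W_n$ by \eqref{rec}, starting from an independent $W_0\sim\gamma$. Then:
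\begin{enumerate}
\item $W_n$ has exactly the law $\gamma$.
\item If every $Z_j$ has covariance $I$ and $S=n^{-1/2}\sum_jZ_j$, then every polynomial $f$ of degree at most two satisfies
\[
E\{f(W_n)-f(S)\}^2\le C\,\frac{\wid(K)^2+\rad(K)^2\ell^2}n\,\Var_\gamma f .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Item 1 is Corollary~\ref{rev} with $\cB_j=\sigma(Z_l:l>j)$. For item 2, let $f$ be elementary, $\beta=\rad(K)\ge1$, $\zeta_j=Z_j$ and $U_J=\sum_{j\in J}\zeta_j$. Note that $EQ(\zeta_j)^2\le\beta^2E\|M\zeta_j\|^2$. Expanding the squares gives, for $\|v\|=\|M\|_F=1$ and disjoint sets $J$ and $J'$,
\begin{equation}\label{mom}
\begin{gathered}
E\ip v{U_J}^2=E\|MU_J\|^2=|J|,\qquad E\ip{MU_J}{U_{J'}}^2\le C|J||J'|,\\
E\Big[\sum_{j\in J}\{Q(\zeta_j)-\tr M\}\Big]^2\le\beta^2|J|,\qquad E\{Q(U_J)-|J|\tr M\}^2\le C|J|(|J|+\beta^2).
\end{gathered}
\end{equation}
In particular $Ef(S)^2\le C(1+\beta^2/n)$, so we may assume that $\wid(K)^2+\beta^2\ell^2\le cn$ with $c$ small.

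Take the smallest admissible $j_0$, and define the hybrid sums
\[
S_{(j)}=n^{-1/2}\big(\sqrt jW_j+U_{(j,n]}\big).
\]
For $d=2$,
\[
n\{f(S_{(j_0)})-f(S)\}=j_0f(W_{j_0})-\{Q(U_{(0,j_0]})-j_0\tr M\}+2\ip{MU_{(j_0,n]}}{V_{j_0}-U_{(0,j_0]}},
\]
and for $d=1$ we have $\sqrt n\{f(S_{(j_0)})-f(S)\}=\ip v{V_{j_0}-U_{(0,j_0]}}$. Since $W_{j_0}\sim\gamma$ is independent of $U_{(j_0,n]}$ and $\beta^2\le j_0$, \eqref{mom} gives in both cases
\begin{equation}\label{start}
\nL{f(S_{(j_0)})-f(S)}\le C\sqrt{j_0/n}.
\end{equation}
Lemma~\ref{sum} applies on $(j_0,n]$ with $\eta_j=\theta_j=\mu_j=0$ and $D\le C\beta\ell$. Together with \eqref{mom}, it gives $\nL{f(W_n)-f(S_{(j_0)})}\le C\beta\ell/\sqrt n$.
\end{proof}

\subsection{Linear independence test}

We return to model \eqref{model} and assume, after a change of location and scale, that $0\le Y\le1$. Unless otherwise stated, all probabilities are conditional on $X_1,\dots,X_n$, which are supposed not all equal. The only property of $H_0$ to be used is that the $Y_i$ are independent with a common mean $b$. Their variances are denoted by $\sigma_i^2$.

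Let $(\hat\lambda_a,\hat v_a)$ be the eigenelements of $n^{-1}\sum_i(X_i-\overline X)\otimes(X_i-\overline X)$, in decreasing order. Let $k$ be any function of the covariates with $\hat\lambda_k>0$, and define the standardized scores
\[
x_i=\big(\hat\lambda_a^{-1/2}\ip{X_i-\overline X}{\hat v_a}\big)_{a\le k},\qquad\text{so that}\quad\sum_ix_i=0,\quad\frac1n\sum_ix_ix_i^\top=I .
\]
Put $\kappa=\max_i\|x_i\|^2$. Then $k\le\kappa\le n$, and $h_n=\kappa/n$ is the largest leverage. Finally, set
\[
L_n=\frac1{\sqrt n}\sum_ix_iY_i=\big(\sqrt n\,\hat\lambda_a^{-1/2}\ip{T_n}{\hat v_a}\big)_{a\le k},\qquad
\Sigma=\frac1n\sum_i\sigma_i^2x_ix_i^\top,
\]
and $S=\Sigma^{-1/2}L_n$ when $\Sigma$ is invertible.

Theorem~\ref{clt} cannot be applied directly, because $b$ and $\Sigma$ are unknown. The intercept is eliminated by visiting the sample in random order and centering the scores at their running mean. The covariance is estimated from observations that have not been visited yet.

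\begin{alg}[Exact Gaussian statistic]\label{algG}\mbox{}
\begin{description}
\item[Step 1.] Draw, independently of each other and of the data, $W_0\sim\gamma$ and a uniform permutation $(i_1,\dots,i_n)$. Put $\overline x_j=j^{-1}\sum_{l\le j}x_{i_l}$.
\item[Step 2.] Let $r_s=\lfloor n2^{-s}\rfloor$ and $n_s=n-r_s$. Let $s_*$ be the largest $s\ge1$ with $r_s\ge\kappa\ell^2$, or $0$ if there is none. For $0\le s\le s_*$ compute
\[
b_s=\frac1{r_s}\sum_{l>n_s}Y_{i_l},\qquad\widehat\Sigma_s=\frac1nI+\frac1{r_s}\sum_{l>n_s}(Y_{i_l}-b_s)^2x_{i_l}x_{i_l}^\top,\qquad A_s=\widehat\Sigma_s^{-1/2},
\]
and let $K_s$ be the convex hull of $\{\pm2A_sx_i:1\le i\le n\}$.
\item[Step 3.] For $s=1,\dots,s_*$ and $n_{s-1}<j\le n_s$, put
\[
Z_j=A_s(x_{i_j}-\overline x_j)(Y_{i_j}-b_s),\qquad W_j=\Psi\big(W_{j-1};Z_j/\sqrt j,K_s/\sqrt j\big).
\]
\item[Step 4.] Return $G=W_{n_*}$, where $n_*=n_{s_*}$.
\end{description}
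\end{alg}

Each update amounts to solving one monotone scalar equation. The pairs $(i_l,Y_{i_l})$ with $l>n_*$ will be called the \emph{reserve}.

\begin{thm}\label{exact}
Suppose that $0\le Y\le1$ and that $H_0$ holds. Then, for every $n\ge3$ and all values of the covariates, $G$ has exactly the law $\mathcal N(0,I_k)$ and is independent of the reserve. More generally, for $j\le n_*$, $W_j$ has this law and is independent of $\cB_j=\sigma\{(i_l,Y_{i_l}):l>j\}$.
\end{thm}

\begin{proof}
Let $n_{s-1}<j\le n_s$. The set $I_j=\{i_1,\dots,i_j\}$ and the quantities $\overline x_j$, $b_s$, $A_s$ and $K_s$ are $\cB_j$-measurable. The vector $Z_j$ is $\cB_{j-1}$-measurable and belongs to $K_s$. Given $\cB_j$, the index $i_j$ is uniform on $I_j$, and given also $i_j$, the response $Y_{i_j}$ has mean $b$. Hence
\[
E(Z_j|\cB_j)=(b-b_s)A_s\,\frac1j\sum_{i\in I_j}(x_i-\overline x_j)=0,
\]
and Corollary~\ref{rev} applies.
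\end{proof}

\begin{thm}\label{close}
Under the conditions of Theorem~\ref{exact}, assume that $\Sigma\succeq\us^2I$ for some $\us>0$, as is the case if every $\sigma_i\ge\us$. Then, with $C$ depending only on $\us$, every polynomial $f$ of degree at most two satisfies
\[
E\{f(G)-f(S)\}^2\le C\,h_n\log^4n\;\Var_\gamma f .
\]
\end{thm}

\begin{proof}
Let $f$ be elementary, $q=\kappa\ell$, $\beta=4\sqrt\kappa/\us$ and $\zeta_j=\Sigma^{-1/2}x_{i_j}\varepsilon_{i_j}$, so that $S=n^{-1/2}\sum_j\zeta_j$. Define $U_J$ and $S_{(j)}$ as in the proof of Theorem~\ref{clt}. Given the permutation, the $\zeta_j$ are independent and centered. Averaging over the permutation gives $E\zeta_j\zeta_j^\top=I$ and, for $j\ne l$,
\[
E\ip{\zeta_j}{M\zeta_l}^2\le n/(n-1),\qquad\operatorname{Cov}\{Q(\zeta_j),Q(\zeta_l)\}\le0 .
\]
So \eqref{mom} remains valid. In particular $Ef(S)^2\le C$, and we may assume that $\kappa\ell^4\le cn$ with $c$ as small as needed. This also makes $n$ large.

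\emph{Concentration.} By (B3) and a union bound, the following holds with probability at least $1-n^{-40}$, for all intervals $J$ of positions simultaneously. Here $t=|J|$ and the averages are taken over $\{i_l:l\in J\}$.
\begin{itemize}
\item The averages of $\varepsilon_i$ and of $x_i$ have norms at most $C\sqrt{\ell/t}$ and $C\sqrt{q/t}$.
\item The averages of $x_ix_i^\top$, $\sigma_i^2x_ix_i^\top$ and $\varepsilon_i^2x_ix_i^\top$ are within $C(\sqrt{q/t}+q/t)$ of $I$, $\Sigma$ and $\Sigma$.
\end{itemize}
For $x_i$ one applies (B3) to its symmetric dilation, and for $t\le\ell$ the first item is trivial. For $\varepsilon_i$ and $(\varepsilon_i^2-\sigma_i^2)x_ix_i^\top$ one applies (B3) conditionally on the permutation. Since $q/r_s\le1/\ell$, on this event
\begin{equation}\label{est}
|b_s-b|\le C\sqrt{\ell/r_s},\qquad\|\widehat\Sigma_s-\Sigma\|+\|A_s-\Sigma^{-1/2}\|\le C\sqrt{q/r_s},\qquad\|A_s\|\le2/\us .
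\end{equation}
Then $\rad(K_s)\le\beta$ and $\wid(K_s)\le\beta\sqrt{2\log(2n)}$, so that $j_0=\lceil Cq\rceil$ is admissible in \eqref{small}. We may take $q\le j_0<n_1$. Put $j_1=\max\{j_0,n_{s-1}\}$, and call $(j_1,n_s]$ the stage $s$.

\emph{The assumptions of Lemma~\ref{sum} in one stage.} We work conditionally on $\cB_{n_s}$, which fixes $b_s$, $A_s$ and $K_s$. Let $\cG_j$ be generated by $W_{j_1}$, the set $I_{j_1}$ and the pairs $(i_l,Y_{i_l})$ with $j_1<l\le j$. By Theorem~\ref{exact}, $W_{j_1}$ is independent of $\cB_{j_1}$. Therefore, given $\cG_{j-1}$, the index $i_j$ is uniform on $I_{n_s}\setminus I_{j-1}$, a set of size $t_j=n_s-j+1$, and its response keeps its original law. Thus $E_{j-1}\zeta_j=0$. Moreover, the conditional law of $(Z_j,\zeta_j)$ is a function of $I_{j-1}$, which is $\cB_{j-1}$-measurable. Assumption 1 follows, again from Theorem~\ref{exact}.

Next, write $Z_j=(1-1/j)A_s(x_{i_j}-\overline x_{j-1})(\varepsilon_{i_j}+b-b_s)$. Use \eqref{est} and the concentration bounds for the intervals $[1,j-1]$ and $[j,n_s]$. They give $\|E_{j-1}x_{i_j}x_{i_j}^\top\|\le C(1+q/t_j)$, and they show that the last two inequalities of assumption 2 hold on the concentration event with
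\[
\theta_j^2=C\Big(1+\frac q{t_j}\Big)\Big(\frac q{r_s}+\frac qj\Big),\qquad
\mu_j=C\sqrt{\frac\ell{r_s}}\Big(\sqrt{\frac q{t_j}}+\sqrt{\frac qj}\Big).
\]
They also give $\|E_{j-1}\zeta_j\zeta_j^\top-I\|\le C(\sqrt{q/t_j}+q/t_j)$. By the Cauchy--Schwarz inequality, the conditional second moments of $Z_j$ and $\zeta_j$ differ by at most $C(1+q/t_j)(q/r_s+q/j)^{1/2}$. As $q\le\min\{r_s,j\}$ and $t_j\le2r_s$, we can take
\[
\eta_j=C\big(\sqrt{q/t_j}+q/t_j+\sqrt{q/j}\big).
\]
By Markov's inequality, the concentration event has conditional probability at least $1-n^{-20}$, except on a $\cB_{n_s}$-measurable event of probability at most $n^{-20}$. Outside this exceptional event, \eqref{est} and assumption 2 hold.

To evaluate $D$, let $H_s=\sum1/j$ over the stage. The stage has at most $2r_s$ terms, $j+t_j\ge n/2$, $q\ell\le r_s$ and $q\ell^2\le n$. Hence
\[
\sum\frac q{t_j}\le Cr_s,\qquad\sum\frac q{jt_j}\le C,\qquad\sum\frac1{\sqrt{jt_j}}\le C,\qquad\sum\frac q{t_j\sqrt j}\le\frac{Cq\ell}{\sqrt n}\le C\sqrt q .
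\]
It follows that $\sum\theta_j^2\le Cq(1+H_s)$, $\sum\eta_j/\sqrt j\le C\sqrt q(1+H_s)$ and $\sum\mu_j\le C\sqrt{q\ell}$. The value $D_s$ of $D$ in stage $s$ is thus at most $C\sqrt q(\sqrt\ell+H_s)$. There are at most $C\ell$ stages and $\sum_sH_s\le\ell$, so
\begin{equation}\label{Ds}
\sum_sD_s\le C\sqrt\kappa\,\ell^2\le\sqrt n .
\end{equation}

\emph{Adding up the stages.} For $d=1$ we have $\sqrt n\{f(S_{(n_s)})-f(S_{(j_1)})\}=\ip v{V_{n_s}-\widetilde V_{n_s}}$. For $d=2$,
\[
n\{f(S_{(n_s)})-f(S_{(j_1)})\}=Q(V_{n_s})-Q(\widetilde V_{n_s})+2\ip{MU_{(n_s,n]}}{V_{n_s}-\widetilde V_{n_s}}.
\]
The vector $MU_{(n_s,n]}$ is $\cB_{n_s}$-measurable, so the linear bound of Lemma~\ref{sum} applies conditionally to the last term. The exceptional event is negligible because $\|f(S_{(j)})\|_{L^4}\le Cn^2$. Lemma~\ref{sum} and \eqref{mom} therefore give, in both cases,
\[
\nL{f(S_{(n_s)})-f(S_{(j_1)})}\le CD_s/\sqrt n .
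\]
The initial segment is covered by \eqref{start}, whose proof is unchanged. As for the reserve, its size is $r\le2\kappa\ell^2+1$, and $U=U_{(n_*,n]}$ is independent of $G$. For $d=2$,
\[
n\{f(S_{(n_*)})-f(G)\}=-rf(G)+2\sqrt{n_*}\ip{MG}U+Q(U)-r\tr M,
\]
and for $d=1$, $\sqrt n\{f(S_{(n_*)})-f(G)\}=(\sqrt{n_*}-\sqrt n)f(G)+\ip vU$. By \eqref{mom}, $\nL{f(S_{(n_*)})-f(G)}\le C\sqrt{r/n}$. The triangle inequality and \eqref{Ds} complete the proof.
\end{proof}

\begin{rem}
The quantity $h_n$ is observable, so $k$ can be chosen to make it small. If the $X_i$ are i.i.d.\ Gaussian, the law of their centered Gram matrix is invariant under the rotations that fix the constant vector. For deterministic $k$, the leading $k$ eigenvectors of that matrix then span a uniformly distributed subspace of the centered vectors. This gives $h_n=O_P((k+\log n)/n)$, whatever the covariance operator, and the bound of Theorem~\ref{close} tends to zero when $k=o(n/\log^4n)$.
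\end{rem}

\begin{rem}
Let $X$ indicate membership in one of two samples, of sizes $n'$ and $n''$, drawn from arbitrary laws on $[0,1]$. Then $k=1$ and $\kappa=\max\{n'/n'',n''/n'\}$, and $S$ is the difference of the sample means divided by its standard deviation. Thus $G$ is exactly $\mathcal N(0,1)$ whenever the two means coincide. If, in addition, the sample sizes are comparable and the variances are bounded away from zero, $G$ differs from Welch's statistic by $O_P(\log^2n/\sqrt n)$.
\end{rem}

\section{Exact calibration vs.\ bootstrap calibration}

Let $B$ be a nonzero, nonnegative definite $k\times k$ matrix that depends only on the covariates, and consider the statistic $\ip{L_n}{BL_n}$. In the notation of Gonz\'alez-Manteiga et al.\ (2012), and up to centering and scaling, $B=I$ gives the statistic $T_{1,n}$ of Cardot, Ferraty, Mas, and Sarda (2003). The choice $B=\operatorname{diag}(1/\hat\lambda_a)$ gives $T_{2,n}$, the squared norm of the principal components estimator of $\Theta$. The choice $B=\operatorname{diag}(\hat\lambda_a)$ gives the square of $T_{3,n}=\|T_n\|$, truncated to $k$ components.

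The wild bootstrap with standard normal multipliers $\varepsilon_i^*$ replaces $L_n$ by $n^{-1/2}\sum_ix_i(Y_i-\overline Y)\varepsilon_i^*$. The conditional law of this vector is $\mathcal N(0,\Sigma^*)$, where $\Sigma^*=n^{-1}\sum_i(Y_i-\overline Y)^2x_ix_i^\top$. Let $p^*$ be the resulting upper-tail $p$-value. For a nonnegative definite matrix $A$, write
\[
M_A=A^{1/2}BA^{1/2},\qquad f_A(w)=\ip w{M_Aw}-\tr M_A,\qquad F_A(t)=\gamma\{f_A>t\}.
\]
With this notation, $p^*=F_{\Sigma^*}\{\ip{L_n}{BL_n}-\tr(B\Sigma^*)\}$.

\begin{alg}[Exact test]\label{algp}\mbox{}
\begin{description}
\item[Step 1.] Run Algorithm~\ref{algG}, put $\widetilde\Sigma=\widehat\Sigma_{s_*}$, and compute $p_1=F_{\widetilde\Sigma}\{f_{\widetilde\Sigma}(G)\}$.
\item[Step 2.] Replace each response $Y_i$ of the reserve by an independent Bernoulli variable of parameter $Y_i$. Let $p_0$ be the permutation $p$-value, with ties broken at random, of the norm of the sample cross-covariance computed from these data.
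\item[Step 3.] Return $p=1-\max\{(1-p_0)^\ell,(1-p_1)^{\ell/(\ell-1)}\}$, and reject $H_0$ at level $\alpha$ if $p\le\alpha$.
\end{description}
\end{alg}

The essential part is Step 1. The other two steps spend a vanishing share of the level in order to secure consistency.

\begin{thm}\label{test}
Suppose that $0\le Y\le1$, and put $m_i=E(Y_i|X_i)$.
\begin{enumerate}
\item Under $H_0$, both $p_1$ and $p$ are exactly uniform on $(0,1)$, for every $n\ge3$.
\item Consider a sequence of designs with $h_n\log^4n\to0$, and fix $\us>0$. Then $p-p^*\to0$ in probability under any null laws with $\min_i\sigma_i\ge\us$, and hence under any laws contiguous to such null laws. In particular, $p-p^*\to0$ under all alternatives with $\min_i\sigma_i\ge\us$, $\sum_i(m_i-\overline m)^2=O(1)$ and $\max_i|m_i-\overline m|\to0$.
\item If the pairs are i.i.d.\ from a fixed law with $E\|X\|^2<\infty$ and $\operatorname{Cov}(X,Y)\ne0$, then $p\to0$ in unconditional probability.
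\end{enumerate}
\end{thm}

\begin{proof}
The matrix $\widetilde\Sigma$ is invertible and is a function of the reserve. By Theorem~\ref{exact}, $p_1$ is uniform given the reserve, so it is independent of $p_0$. The rounded responses are i.i.d.\ Bernoulli variables of parameter $b$, so $p_0$ is uniform too. Therefore $P(1-p\le u)=u^{1/\ell}u^{1-1/\ell}=u$, which proves item 1.

For item 2, normalize $\|B\|_F=1$ and work first under $H_0$. The concentration bounds in the proof of Theorem~\ref{close} show that $\|A-\Sigma\|\to0$ in probability for $A=\widetilde\Sigma$ and for $A=\Sigma^*$. Then $\|M_A-M_\Sigma\|_F\to0$, while $\us^2\le\|M_\Sigma\|_F\le1$. By (B4), the functions $F_\Sigma$ are equicontinuous and $\sup_t|F_A(t)-F_\Sigma(t)|\to0$ in probability.

It remains to compare the arguments of these functions. By the independence in Theorem~\ref{exact} and by Theorem~\ref{close},
\[
f_{\widetilde\Sigma}(G)=f_\Sigma(G)+o_P(1)=f_\Sigma(S)+o_P(1)=\ip{L_n}{BL_n}-\tr(B\Sigma)+o_P(1).
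\]
Furthermore,
\[
\tr\{B(\Sigma^*-\Sigma)\}=\frac1n\sum_i\ip{x_i}{Bx_i}(\varepsilon_i^2-\sigma_i^2)+O(|\overline\varepsilon|\tr B).
\]
The first term has variance at most $n^{-2}\kappa\sum_i\|Bx_i\|^2=h_n$, and the second is $O_P(\sqrt{k/n})$. Thus $p_1-p^*\to0$. Since $(1-p_0)^\ell\to0$ in probability, also $p-p_1\to0$.

Now let $P_i$ be the law of $Y_i$ under one of the stated alternatives, and define
\[
P_i^0(dy)=\{1-(m_i-\overline m)(y-m_i)/\sigma_i^2\}P_i(dy).
\]
For large $n$ the factor in braces lies in $[1/2,3/2]$. So the $P_i^0$ are laws on $[0,1]$ with common mean $\overline m$ and variances at least $\us^2/2$. The chi-square divergence of $P_i$ from $P_i^0$ is at most $2(m_i-\overline m)^2/\us^2$. The divergence between the product laws is then bounded, and contiguity follows.

For item 3, note that the reserve is a uniform subsample of size $r\ge\ell^2$, and that rounding preserves conditional means. Its cross-covariance therefore converges in probability to $\operatorname{Cov}(X,Y)\ne0$. The mean squared norm of the permuted cross-covariance equals the product of the two total sample variances divided by $r-1$, which is $O_P(1/r)$. By Markov's inequality $p_0=O_P(1/r)$, and so $p\le\ell p_0=O_P(1/\ell)$.
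\end{proof}

\begin{rem}
For i.i.d.\ covariates with $E\|X\|^2<\infty$, the two conditions on the $m_i$ in item 2 hold almost surely for the local slopes $\Theta/\sqrt n$. If moreover $k\to\infty$, item 2 extends to the bootstrap $p$-value of the untruncated statistic $\|T_n\|$. Indeed, under $H_0$ the omitted parts of $n\|T_n\|^2$ and of its bootstrap version have conditional means at most $\sum_{a>k}\hat\lambda_a=o_P(1)$, while $\|B\|_F\ge\hat\lambda_1$.
\end{rem}

\begin{rem}
When $k\to\infty$, the alternatives relevant to $T_{1,n}$ have $\sum_i(m_i-\overline m)^2$ of order $\sqrt k$. Item 2 covers the following mixtures of them. Let $P_0$ be a law on $[0,1]$ with mean $b$ and variance $\sigma^2>0$, and let $\vartheta\in\R^k$ have independent symmetric coordinates $\pm\tau n^{-1/2}k^{-1/4}$. Given $\vartheta$, draw $Y_i$ from $\{1+\ip\vartheta{x_i}(y-b)/\sigma^2\}P_0(dy)$. If $h_n\sqrt k\to0$, this is eventually a probability law, with mean $b+\ip\vartheta{x_i}$. With $\vartheta'$ an independent copy of $\vartheta$, the second moment of the likelihood ratio is at most $E\exp(n\ip\vartheta{\vartheta'}/\sigma^2)\le\exp\{\tau^4/(2\sigma^4)\}$. The mixture is thus contiguous to the null.
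\end{rem}

\begin{rem}
Every function of $G$ and the covariates has a known null law. For instance, the statistic $\max_{m\le k}m^{-1/2}\sum_{a\le m}(G_a^2-1)$, which lets the responses select the number of components, is calibrated exactly.
\end{rem}

\section{Sharpness of the conditions}

The first item of the next theorem concerns the leverage, and it holds even for couplings that know the law of the errors. It follows the arguments of Huber (1973) and Zhai (2018). The second item is a variant of the theorem of Bahadur and Savage (1956). The third shows that the width in Theorem~\ref{clt} reflects a real cost of not knowing the law.

\begin{thm}\label{lower}\mbox{}
\begin{enumerate}
\item Let the $Y_i$ be i.i.d.\ Bernoulli variables of parameter $1/2$, and let $G\sim\gamma$ be defined on the same space in any way. For every design, $\sup_{\|v\|=1}E\ip v{G-S}^2\ge ch_n^4$. If $2k$ divides $n$, there is a design with $h_n=k/n$ for which this supremum is at least $ch_n$.
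\item Fix the covariates, and let $\psi:\R\to[0,\infty)$ be continuous with $\psi(0)<1$. Suppose that a randomized test rejects with probability exactly $\alpha$ whenever the $Y_i$ are independent and centered, with $E\psi(Y_i)\le1$. Then it rejects with probability $\alpha$ for all independent real responses, whatever their means.
\item Let $G$ be a randomized function of $Z_1,\dots,Z_n$ that has law $\gamma$ whenever the $Z_j$ are i.i.d., centered and of norm at most $\beta$. If their law has in addition covariance $I$, then $S=n^{-1/2}\sum_jZ_j$ satisfies
\[
\big(E\|G-S\|^2\big)^{1/2}\ge\sqrt k-\sqrt n/\beta .
\]
\end{enumerate}
\end{thm}

\begin{proof}
In item 1, let $v$ be the direction of a longest score. Then $\ip vS$ is a Rademacher sum whose coefficients satisfy $\sum a_i^2=1$ and $\max a_i^2=h_n$. Its fourth moment is $3-2\sum a_i^4\le3-2h_n^2$. Sixth moments being bounded, the Cauchy--Schwarz inequality gives $2h_n^2\le C\nL{\ip v{G-S}}$. For the second claim, take as scores the coordinate vectors multiplied by $\pm\sqrt k$, each repeated $n/(2k)$ times. Then $S_1\in\sqrt{k/n}\,\mathbb Z$, and the mean squared distance from a standard normal variable to this lattice is at least $ck/n$.

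In item 2, let $P_1,\dots,P_n$ be centered laws with compact support. For small $t>0$ the laws $(1-t)\delta_0+tP_i$ satisfy the constraint. The rejection probability is a polynomial in $t$, so it equals $\alpha$ also at $t=1$. Finally, every law on $\R$ is a limit in total variation of centered laws with compact support: truncate it and add a small distant atom.

In item 3, let $P$ be the common law and let $A$ be a Borel set. Let $\pi(z)$ be the probability that $G\in A$ when one observation, chosen uniformly at random, is set equal to $z$ and the others are drawn from $P$. Take any centered law $P'$ on the ball of radius $\beta$. The probability of $\{G\in A\}$ is constant along $(1-t)P+tP'$, and differentiation at $t=0$ gives $\int\pi\,dP'=\gamma(A)$.

With $P'=(\delta_z+\delta_{-z})/2$, this shows that $\pi-\gamma(A)$ is odd. With $P'=\{u\delta_{z_1}+(1-u)\delta_{z_2}+\delta_{-z}\}/2$, where $z=uz_1+(1-u)z_2$ and $0\le u\le1$, it then shows that $\pi$ is affine. So $\pi(z)=\gamma(A)+\ip az$ for some vector $a$, and $\pi\ge0$ forces $\|a\|\le\gamma(A)/\beta$. On the other hand,
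\[
E\big(S\,1_{\{G\in A\}}\big)=\sqrt n\int z\,\pi(z)\,P(dz)=\sqrt n\,a .
\]
As $A$ is arbitrary, $\|E(S|G)\|\le\sqrt n/\beta$ almost surely. The claim follows from the inequality $E\|G-S\|^2\ge E\|G-E(S|G)\|^2$ and from $E\|G\|^2=k$.
\end{proof}

For the ball of radius $\beta$, Theorem~\ref{clt} gives $E\|W_n-S\|^2\le Ck\beta^2(k+\ell^2)/n$. By item 3, every exact distribution-free construction has an error of at least $k/4$ when $n\le\beta^2k/4$. Hence, for $k\ge\ell^2$, the sample size needed for a small relative error is of order $\beta^2k$. When the law is known, order $\beta^2\log n$ suffices (Eldan, Mikulincer, and Zhai (2020)). In the regression problem the extra factor $k$ is avoided because conditioning on the covariates confines the summands to a polytope with at most $2n$ vertices.

\section{Final comments}

For responses with a known bounded range, and under the leverage and variance conditions of Theorem~\ref{test}, the calibration error of the wild bootstrap can be removed with no asymptotic loss against contiguous alternatives. The price is an external randomization, which no construction of a Gaussian statistic can avoid when the data may be discrete.

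The statements on the level hold at every sample size, but those on the power are asymptotic, and no numerical study is reported here. The size of the reserve was chosen for the convenience of the proofs, and in small samples it absorbs all the data. Theorem~\ref{exact} remains true for any smaller nonempty reserve determined by the covariates.

Several questions remain open. We have not analyzed alternatives that approach the null hypothesis without being contiguous to it, and we do not know the best power of the logarithm in Theorem~\ref{close}. Since Corollary~\ref{rev} allows vector increments of any kind, it may also serve as a starting point for models with functional response.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27.
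\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8.
\item Cardot, H., Ferraty, F., Mas, A., and Sarda, P. (2003). Testing hypotheses in the functional linear model. \emph{Scand. J. Statist.}, 30.
\item DiCiccio, C. J. and Romano, J. P. (2017). Robust permutation tests for correlation and regression coefficients. \emph{J. Amer. Statist. Assoc.}, 112.
\item Eldan, R. (2016). Skorokhod embeddings via stochastic flows on the space of Gaussian measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 52.
\item Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 48.
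\item Gonz\'alez-Manteiga, W., Gonz\'alez-Rodr\'iguez, G., Mart\'inez-Calvo, A., and Garc\'ia-Portugu\'es, E. (2012). Bootstrap independence test for functional linear models. arXiv preprint.
\item Gossner, O. and Schlag, K. H. (2013). Finite-sample exact tests for linear regressions with bounded dependent variables. \emph{J. Econometrics}, 177.
\item Gross, D. and Nesme, V. (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
\item Hilgert, N., Mas, A., and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. \emph{Ann. Statist.}, 41.
\item Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.}, 1.
\item Lin, Y. and Lin, Z. (2021). Hypothesis testing for functional linear models via bootstrapping. arXiv:2109.02309.
\item Liu, Y. P., Sah, A., and Sawhney, M. (2022). A Gaussian fixed point random walk. \emph{Innovations in Theoretical Computer Science (ITCS 2022)}.
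\item Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
\item Ramsay, J. O. and Silverman, B. W. (2005). \emph{Functional Data Analysis}, 2nd ed. Springer.
\item Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.}, 28.
\item Shayevitz, O. and Feder, M. (2011). Optimal feedback communication via posterior matching. \emph{IEEE Trans. Inform. Theory}, 57.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12.
\item Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields}, 170.
\end{list}}

\end{document}
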